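\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{method}{Method}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\He}{\operatorname{He}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\tr}{\mathsf T}
\newcommand{\ct}{\mathsf H}

\title{A Sharp Numerical-Range Condition for the Relaxed Maximum-Based\\
Normal $S$-Iteration Method for Generalized Absolute Value Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The relaxed maximum-based normal $S$-iteration method (RMNSI) for
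$Ax-B|x|=b$ is known to converge globally if
$\eta(|1-\theta|+\theta\eta)<1$, where $\theta$ is the relaxation parameter,
$M=2(A+B)^{-1}B$ and $\eta=\rho(|M|)$. For $5/8\le\theta\le8/5$, it is shown
that unique solvability and global $R$-linear convergence already hold when the
numerical range of a diagonal scaling of $M$ lies in the Cassini oval
$|\lambda(1-\theta+\theta\lambda)|<1$. This oval is the stability region of the
linearized iteration and cannot be enlarged. The condition requires no symmetry,
allows $\rho(M)>1$, and is necessary as well as sufficient for uniform $R$-linear
convergence when the scaled matrix is normal. A second condition, valid for every
$\theta\ge0$, also strictly weakens the known one and is exact for symmetric
matrices when $1/2\le\theta\le2$. The results decide global convergence for all
sixteen test configurations of the paper that introduced RMNSI, of which five were
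previously covered.
\end{abstract}

\noindent\textbf{Keywords:} Generalized absolute value equations; Normal
$S$-iteration; Numerical range; Cassini oval; Global convergence

\section{Introduction}\label{sec1}

Given $A,B\in\mathbb R^{n\times n}$ and $b\in\mathbb R^n$, the generalized absolute
value equation (GAVE) \cite{Rohn} asks for $x\in\mathbb R^n$ such that
\begin{equation}\label{eq:GAVE}
Ax-B|x|=b,
\end{equation}
where $|x|$ is taken component-wise. Throughout, $A+B$ is assumed to be
non-singular. With $x_+=\max\{0,x\}$, equation \eqref{eq:GAVE} is then equivalent to
\begin{equation}\label{eq:T}
x=T(x):=Mx_++c,\qquad M=2(A+B)^{-1}B,\quad c=(A+B)^{-1}b.
\end{equation}

Much of the interest in GAVEs comes from their equivalence with linear
complementarity problems; see the survey \cite{Survey}. Unique solvability for every
$b$ has an exact characterization \cite{WuShen}. Convergence of fixed-point methods,
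by contrast, is usually proved under a sufficient contraction hypothesis, such as
$\rho(|A^{-1}B|)<1$ for the Picard iteration \cite{RHF}.

Wu, Han and Li \cite{WHL} introduced iterations based on \eqref{eq:T}. Without their
auxiliary matrix, their convergence conditions read $\rho(|M|)<1$ or
$2\|(A+B)^{-1}\|_2\|B\|_2<1$. Sengar, Kumar and Deepmala \cite{SKD} combined $T$ with
the normal $S$-iteration of Sahu \cite{Sahu} and obtained RMNSI,
\[
x^{(k+1)}=T\bigl((1-\theta)x^{(k)}+\theta T(x^{(k)})\bigr),\qquad\theta\ge0 .
\]
Their main result \cite[Theorem~4.1]{SKD} gives unique solvability and global
convergence if
\begin{equation}\label{eq:old}
\chi_\theta:=\eta(|1-\theta|+\theta\eta)<1,\qquad\eta=\rho(|M|).
\end{equation}
Near a positive solution, however, each step multiplies the error by $p_\theta(M)$
\cite[Theorem~4.4]{SKD}, where
\[
p_\theta(\lambda)=\lambda(1-\theta+\theta\lambda).
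\]
Local convergence therefore only requires the eigenvalues of $M$ to lie in the
Cassini oval
\[
\mathcal O_\theta=\{\lambda\in\mathbb C:|p_\theta(\lambda)|<1\}.
\]
This paper studies the gap between the global and the local condition.

Two other lines of work bear on this question. First, for $\theta\ge1$, RMNSI amounts
to iterating $v\mapsto(Mv+c)_+$ with alternated inertia $\theta-1$. Iutzeler and
Hendrickx \cite{IH} proved convergence of such schemes for $\alpha$-averaged maps
when $\theta\le1/\alpha$, and analysed $p_\theta$ for affine maps. The descent
theorem of Iutzeler and Malick \cite{IM} applies when $I_n-M$ is symmetric positive
definite and $1\le\theta<2+\lambda_{\min}(M)$. Like \eqref{eq:old}, these hypotheses
force $\rho(M)\le1$. Second, RMNSI is a linear system in feedback with a monotone
nonlinearity. The multiplier theory of Zames and Falb \cite{ZF} and Willems and
Brockett \cite{WB} proves stability of such a system once a suitable multiplier has
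been found. For the nonlinearity $x_+$, Vahedi Noori et al.\ \cite{VHDS} search for
multipliers numerically, one system at a time. When $\theta\in\{0,1\}$ the oval is the
unit disc, the identity serves as a multiplier, and our condition is an instance of
the classical circle criterion. No novelty is claimed for these two values.

The main new step is an explicit multiplier that depends only on $\theta$ and works
up to the entire boundary of $\mathcal O_\theta$. The contributions are as follows.
\begin{enumerate}
\item For $5/8\le\theta\le8/5$, RMNSI converges globally and $R$-linearly if the
numerical range of $DMD^{-1}$ lies in $\mathcal O_\theta$ for some positive diagonal
$D$ (Theorem~\ref{thm:main}). The region is optimal, and the condition is necessary
when $DMD^{-1}$ is normal (Theorem~\ref{thm:sharp}).
\item For every $\theta\ge0$, the factor $\chi_\theta$ is replaced by one that is
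never larger after optimal scaling and can be smaller by an arbitrary amount
(Theorem~\ref{thm:main} and Corollary~\ref{cor:old}).
\item For symmetric $DMD^{-1}$ and $1/2\le\theta\le2$, global convergence for every
$b$ is equivalent to $\sigma(M)\subset(-1/\theta,1)$ (Theorem~\ref{thm:sym}).
\end{enumerate}

Section~\ref{sec2} fixes notation and gives three auxiliary lemmas. The multiplier is
constructed in Section~\ref{sec3} and used in the convergence analysis of
Section~\ref{sec4}. Examples follow in Section~\ref{sec5} and conclusions in
Section~\ref{sec6}.

\section{Preliminaries}\label{sec2}

We write $x_-=(-x)_+$, $\boldsymbol 1$ for the vector of ones, and $\|\cdot\|$ for the
Euclidean norm, the $\ell^2$ norm and the induced operator norms. For a square matrix
$G$, the spectrum is $\sigma(G)$, the spectral radius is $\rho(G)$, and
$\He(G)=(G+G^{\ct})/2$. The numerical range of $G$ is the compact set
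\[
W(G)=\{z^{\ct}Gz:z\in\mathbb C^n,\ \|z\|=1\}.
\]
It contains $\sigma(G)$, and it is the convex hull of $\sigma(G)$ if $G$ is normal.
The unit circle is $\mathbb T$, and $\int_{\mathbb T}$ denotes the mean over it.

\begin{definition}
For $G\in\mathbb R^{n\times n}$, $\theta\ge0$ and $\xi\in\mathbb T$, let
$\Psi_G(\xi)=(1-\theta)\He(\xi^2G)+\theta\,(\He(\xi G))^2$, and put
\[
\omega_\theta(G)=\max_{\lambda\in W(G)}|p_\theta(\lambda)|,\qquad
\gamma_\theta(G)=\max_{\xi\in\mathbb T}\lambda_{\max}\bigl(\Psi_G(\xi)\bigr).
\]
\end{definition}

Thus $\omega_\theta(G)<1$ means that $W(G)\subset\mathcal O_\theta$.

\begin{lemma}\label{lem:chain}
For all $G\in\mathbb R^{n\times n}$ and $\theta\ge0$,
\[
\rho(p_\theta(G))\le\omega_\theta(G)\le\gamma_\theta(G)
\le|1-\theta|\,\|G\|+\theta\|G\|^2 .
\]
\end{lemma}

\begin{proof}
The outer inequalities follow from $\sigma(G)\subset W(G)$ and
$\|\He(\xi G)\|\le\|G\|$. Let $\|z\|=1$ and $\lambda=z^{\ct}Gz$. Since
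$\|\He(\xi G)z\|\ge|\re(\xi\lambda)|$,
\begin{equation}\label{eq:test}
z^{\ct}\Psi_G(\xi)z\ge(1-\theta)\re(\xi^2\lambda)+\theta(\re(\xi\lambda))^2
\ge\re\bigl(\xi^2p_\theta(\lambda)\bigr).
\end{equation}
Maximizing over $\xi$ and $z$ gives the middle inequality.
\end{proof}

A $P$-matrix is a matrix whose principal minors are all positive.

\begin{lemma}[{\cite[Section~3.3]{CPS}}]\label{lem:P}
For $Q\in\mathbb R^{n\times n}$, the following are equivalent:
\textup{(i)} $Q$ is a $P$-matrix;
\textup{(ii)} no $d\ne0$ satisfies $d_i(Qd)_i\le0$ for all $i$;
\textup{(iii)} for each $c$, exactly one $z\ge0$ satisfies $Qz-c\ge0$ and
$z^{\tr}(Qz-c)=0$.
A symmetric matrix is a $P$-matrix if and only if it is positive definite.
\end{lemma}

Equation \eqref{eq:T} reads $x_-=(I_n-M)x_+-c$. Hence GAVE~\eqref{eq:GAVE} is uniquely
solvable for every $b$ if and only if $I_n-M$ is a $P$-matrix.

For a fixed $x^*\in\mathbb R^n$, define
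\[
\varphi(e)=(x^*+e)_+-x^*_+,\qquad e\in\mathbb R^n .
\]
The next lemma is a special case of the inequality of Willems and Brockett \cite{WB}.
It has a short direct proof for this $\varphi$.

\begin{lemma}\label{lem:WB}
Let the real matrix $(\pi_{ij})_{i,j=0}^N$ have non-positive off-diagonal entries and
non-negative row and column sums. Then, for all $e_0,\dots,e_N\in\mathbb R^n$,
\[
\sum_{i,j=0}^N\pi_{ij}\,(e_i-\varphi(e_i))^{\tr}\varphi(e_j)\ge0 .
\]
In particular, $\|\varphi(e)\|^2\le\varphi(e)^{\tr}e$ and $\|\varphi(e)\|\le\|e\|$.
\end{lemma}

\begin{proof}
Put $X_i=x^*+e_i$. Then $e_i-\varphi(e_i)=x^*_--(X_i)_-$, so
\[
(e_i-\varphi(e_i))^{\tr}\varphi(e_j)
=(X_i)_-^{\tr}x^*_++(x^*_-)^{\tr}(X_j)_+-(X_i)_-^{\tr}(X_j)_+ .
\]
The three inner products on the right are non-negative. In the sum, the first is
multiplied by a row sum and the second by a column sum. The third vanishes for $i=j$
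and has the coefficient $-\pi_{ij}\ge0$ otherwise. For the last assertion take $N=0$
and $\pi_{00}=1$.
\end{proof}

\section{A multiplier for the relaxed maximum-based normal $S$-iteration method}
\label{sec3}

\begin{method}[RMNSI \cite{SKD}]
Given $\theta\ge0$ and $x^{(0)}\in\mathbb R^n$, compute
\[
y^{(k)}=(1-\theta)x^{(k)}+\theta T(x^{(k)}),\qquad x^{(k+1)}=T(y^{(k)}),
\qquad k=0,1,2,\ldots.
\]
\end{method}

\begin{definition}
RMNSI is \emph{uniformly $R$-linearly convergent}, with factor $r\in(0,1)$, if
GAVE~\eqref{eq:GAVE} has a unique solution $x^*$ for each $b$ and there is a constant
$K$, independent of $b$ and $x^{(0)}$, such that
\begin{equation}\label{eq:rate}
\|x^{(k)}-x^*\|\le Kr^k\|x^{(0)}-x^*\|,\qquad k=0,1,2,\ldots.
\end{equation}
\end{definition}

This is the property obtained under \eqref{eq:old} in \cite[Corollary~4.4]{SKD}. Every
real square matrix occurs as $M$; take $A=2I_n-M$ and $B=M$. If $D$ is positive
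diagonal, then $(Dx)_+=Dx_+$. The substitution $x\mapsto Dx$ therefore replaces $(M,c)$
by $(DMD^{-1},Dc)$ and changes only the constant $K$.

Let $x^*$ be a solution. The errors satisfy
\begin{equation}\label{eq:err}
\begin{aligned}
y^{(k)}-x^*&=(1-\theta)(x^{(k)}-x^*)+\theta M\varphi(x^{(k)}-x^*),\\
x^{(k+1)}-x^*&=M\varphi(y^{(k)}-x^*).
\end{aligned}
\end{equation}
We merge them into one sequence, $e_{2k}=x^{(k)}-x^*$ and $e_{2k+1}=y^{(k)}-x^*$. For a
sequence $s=(s_j)_{j\ge0}$ in $\mathbb R^n$, with $s_{-1}=0$, define
\[
(Ls)_j=\begin{cases}s_{j-1},&j\text{ even},\\
(1-\theta)s_{j-2}+\theta s_{j-1},&j\text{ odd}.\end{cases}
\]
The operator $L$ is bounded on the space $\ell^2$ of square-summable sequences in
$\mathbb R^n$. With $M$ and $\varphi$ acting term by term, \eqref{eq:err} becomes
\begin{equation}\label{eq:loop}
e=ML\varphi(e)+f,\qquad f=(e_0,(1-\theta)e_0,0,0,\dots).
\end{equation}

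For the rest of this section, let $5/8\le\theta\le8/5$ and
\[
\kappa=\frac{\theta-1}{2\sqrt\theta},\qquad\text{so that}\qquad
\kappa^2\le\frac9{160}<0.24^2 .
\]
For $|u|<1$, let
\[
R(u)=\sqrt{1+u^2},\qquad\nu(u)=R(u)+u,
\]
with $R(0)=1$. These functions are analytic and have no zeros, and
\begin{equation}\label{eq:nu}
\nu(-u)=\nu(u)-2u=\frac1{\nu(u)},\qquad
\nu(\kappa)=\sqrt\theta,\qquad\nu(-\kappa)=\frac1{\sqrt\theta}.
\end{equation}
We abbreviate $R_\xi=R(\kappa\xi)$ and $\nu_\xi=\nu(\kappa\xi)$.

The first lemma writes the oval as an intersection of half-planes.

\begin{lemma}\label{lem:oval}
A number $\lambda\in\mathbb C$ belongs to $\mathcal O_\theta$ if and only if
\begin{equation}\label{eq:half}
\re\bigl[R_\xi(\nu_\xi-\sqrt\theta\,\xi\lambda)\bigr]>0
\qquad\text{for all }\xi\in\mathbb T .
\end{equation}
In particular, $\mathcal O_\theta$ is convex.
\end{lemma}

\begin{proof}
Let $Z=\sqrt\theta\lambda-\kappa$, so that $p_\theta(\lambda)=Z^2-\kappa^2$. The bracket
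in \eqref{eq:half} equals $\delta(\xi):=R_\xi(R_\xi-\xi Z)$. Squaring
$\xi Z=R_\xi-\delta/R_\xi$ gives
\[
\xi^2p_\theta(\lambda)=1-2\delta+\delta^2R_\xi^{-2}.
\]
Suppose that $\delta(\xi)=\mathrm iy$ for some $\xi\in\mathbb T$ and $y\in\mathbb R$.
Write $R_\xi^{-2}=a_1+\mathrm ia_2$. Since $\re(R_\xi^2)\ge1-\kappa^2>1/2$, we have
$a_1>0$. Minimizing the square bracket below over $y$, we get
\begin{align*}
|p_\theta(\lambda)|^2
&=1+y^2\bigl[4-2a_1+4a_2y+(a_1^2+a_2^2)y^2\bigr]\\
&\ge1+y^2\Bigl(\frac{4a_1^2}{a_1^2+a_2^2}-2a_1\Bigr)
=1+2a_1y^2\bigl(2\re(R_\xi^2)-1\bigr)\ge1 .
\end{align*}
Hence, for $\lambda\in\mathcal O_\theta$, the function $\re\delta$ has no zero on
$\mathbb T$. Its mean is $\delta(0)=1$, because $\delta$ is analytic on a neighbourhood
of the closed unit disc. This proves \eqref{eq:half}.

Conversely, the set of all $\lambda$ satisfying \eqref{eq:half} is convex and contains
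$0$. It suffices to show that it contains no $\lambda$ with $|p_\theta(\lambda)|=1$. For
such a $\lambda$, choose $\xi\in\mathbb T$ with $\xi^2p_\theta(\lambda)=1$. Then
$(\xi Z)^2=R_\xi^2$, so $\delta(\xi)=0$ or $\delta(-\xi)=0$.
\end{proof}

The inequalities \eqref{eq:half} may be multiplied by any positive weight $h(\xi)$. We
choose the weight so as to obtain the sign pattern of Lemma~\ref{lem:WB}. The product
argument in Step~3 below is a discrete form of an observation of Vigon \cite{Vigon} on
Wiener--Hopf factors with decreasing densities.

\begin{lemma}\label{lem:weight}
There is a continuous function $h:\mathbb T\to(0,\infty)$ such that each of the four
functions
\[
h(\xi)\,R_\xi\,\nu_\xi^{\,1+k}\,\overline{\nu_\xi}^{\;l},\qquad k,l\in\{0,1\},
\]
has real, absolutely summable Fourier coefficients that are non-positive at every
non-zero index.
\end{lemma}

\begin{proof}
\emph{Step 1: six power series.} Let $\mathcal F=\{1,R,\nu,R\nu,\nu^2,R\nu^2\}$ and
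\[
E(u)=\frac{1-u/2}{1-u}=1+\frac12\sum_{j\ge1}u^j .
\]
For $F\in\mathcal F$, write $E(u)F(u)=\sum_{j\ge0}g_ju^j$. Each $F$ has the form
$P_1+P_2R$, where $P_1,P_2$ are polynomials of degree at most three with non-negative
coefficients. These representations and the first four $g_j$ are
\[
\begin{array}{llcccc}
\toprule
F&P_1+P_2R&g_0&g_1&g_2&g_3\\
\midrule
1&1&1&1/2&1/2&1/2\\
R&R&1&1/2&1&3/4\\
\nu&u+R&1&3/2&3/2&5/4\\
R\nu&1+u^2+uR&1&3/2&2&2\\
\nu^2&1+2u^2+2uR&1&5/2&7/2&7/2\\
R\nu^2&2u+2u^3+(1+2u^2)R&1&5/2&4&19/4\\
\bottomrule
\end{array}
\]
Let $S_j$ be the sum of the coefficients of
$R(u)=1+\frac12u^2-\frac18u^4+\frac1{16}u^6-\cdots$ up to degree $j$. From degree two
on, the non-zero coefficients alternate in sign and decrease in modulus, so
$11/8\le S_j\le3/2$ for $j\ge2$. For $F=R$ and $j\ge3$, this gives
$g_j=S_j-S_{j-1}/2\in[5/8,13/16]$. Thus all coefficients of $E$ and of $ER$ lie in
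$[1/2,1]$. For every $F\in\mathcal F$ and $j\ge3$, it follows that
\[
\tfrac12\bigl(P_1(1)+P_2(1)\bigr)\le g_j\le P_1(1)+P_2(1).
\]
Together with the table, this shows that the $g_j$ are positive and bounded, and that
\begin{equation}\label{eq:ratio}
g_{j+1}\le2g_j,\qquad\text{except when $j=0$ and }F\in\{\nu^2,R\nu^2\}.
\end{equation}

\emph{Step 2: factors with decreasing coefficients.} Put $\tau=|\kappa|<0.24$,
$\varrho=0.999$ and $J(\xi)=(1-\varrho\xi)E(\tau\xi)$. The function $J$ has no zero on
$\mathbb T$. For $F\in\mathcal F$,
\[
J_F(\xi):=J(\xi)F(\tau\xi)=1-\sum_{j\ge1}\alpha_j\xi^j,\qquad
\alpha_j=\varrho\tau^{j-1}g_{j-1}-\tau^jg_j .
\]
For $j\ge0$,
\[
\alpha_{j+1}-\alpha_{j+2}
=\tau^j\bigl[\varrho g_j-(1+\varrho)\tau g_{j+1}+\tau^2g_{j+2}\bigr].
\]
When \eqref{eq:ratio} applies, the bracket is at least $(\varrho-4\tau)g_j>0$. In the
two exceptional cases it is at least $\varrho-5\tau+\frac72\tau^2$. This expression
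decreases on $[0,0.24]$ and equals $0.0006$ at $\tau=0.24$. Hence $(\alpha_j)$ is
non-increasing. Since $\alpha_j\to0$ and $J_F(1)>0$,
\begin{equation}\label{eq:alpha}
\alpha_1\ge\alpha_2\ge\cdots\ge0,\qquad\sum_{j\ge1}\alpha_j<1 .
\end{equation}

\emph{Step 3: products.} Let $F,\widetilde F\in\mathcal F$ have the sequences
$(\alpha_j)$ and $(\widetilde\alpha_j)$. For $d\ge1$, the coefficient of $\xi^d$ in
$J_F\overline{J_{\widetilde F}}$ on $\mathbb T$ is
\[
-\alpha_d+\sum_{j\ge1}\alpha_{d+j}\widetilde\alpha_j\le0
\]
by \eqref{eq:alpha}. The coefficient of $\xi^{-d}$ is non-positive by symmetry.

If $\kappa\ge0$, take $h=|J|^2$. The four functions in the statement are then
$J_F\overline{J_{\widetilde F}}$ with $F=R\nu^{1+k}$ and $\widetilde F=\nu^l$. If
$\kappa<0$, then $R_\xi=R(\tau\xi)$ and $\nu_\xi=1/\nu(\tau\xi)$. Take
$h(\xi)=|J(\xi)|^2|\nu(\tau\xi)|^4$. The four functions are then
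$J_F\overline{J_{\widetilde F}}$ with $F=R\nu^{1-k}$ and $\widetilde F=\nu^{2-l}$. In
both cases $F,\widetilde F\in\mathcal F$.
\end{proof}

We can now define the multiplier. For $s\in\ell^2$, let
\[
s_{\rm ev}(\xi)=\sum_{j\text{ even}}s_j\xi^j,\qquad
s_{\rm od}(\xi)=\sum_{j\text{ odd}}s_j\xi^j,\qquad
Us=\sqrt\theta\,\nu_\xi\,s_{\rm ev}+s_{\rm od},
\]
and, for $t,s\in\ell^2$, put
\[
\mathcal B(t,s)=\int_{\mathbb T}h(\xi)R_\xi\nu_\xi\,(Us)^{\ct}(Ut).
\]

\begin{lemma}\label{lem:mult}
The form $\mathcal B$ is real, bilinear and bounded on $\ell^2$, and it has the following
properties.
\begin{enumerate}
\item[\textup{(i)}] $\mathcal B(e-\varphi(e),\varphi(e))\ge0$ for all $e\in\ell^2$ and
all $x^*\in\mathbb R^n$.
\item[\textup{(ii)}] If $W(M)\subset\mathcal O_\theta$, there is $\varepsilon>0$ such that
$\mathcal B(s-\beta MLs,s)\ge\varepsilon\|s\|^2$ for all $s\in\ell^2$ and
$\beta\in[0,1]$.
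\end{enumerate}
\end{lemma}

\begin{proof}
Boundedness follows from Parseval's identity. Define
\[
\Phi_{kl}(\xi)=h(\xi)R_\xi\nu_\xi(\sqrt\theta\,\nu_\xi)^k
(\sqrt\theta\,\overline{\nu_\xi})^l,\qquad k,l\in\{0,1\}.
\]
For $i,j\in\mathbb Z$, let $\pi_{ij}$ be the coefficient of $\xi^{j-i}$ in $\Phi_{kl}$,
where $k=1$ exactly when $i$ is even and $l=1$ exactly when $j$ is even. For finitely
supported sequences,
\[
\mathcal B(t,s)=\sum_{i,j\ge0}\pi_{ij}\,t_i^{\tr}s_j .
\]
By Lemma~\ref{lem:weight}, the $\pi_{ij}$ are real and $\pi_{ij}\le0$ for $i\ne j$. In
particular, $\mathcal B$ is real.

(i) Summing separately over even and odd $j$ gives
\[
\sum_{j\in\mathbb Z}\pi_{ij}=\frac{\Phi_{k1}(1)+\Phi_{k0}(1)}2
+(-1)^i\,\frac{\Phi_{k1}(-1)-\Phi_{k0}(-1)}2 .
\]
The first term is positive. The second vanishes, because $\sqrt\theta\,\nu_{-1}=1$ by
\eqref{eq:nu}. The column sums are positive by the same computation with $\Phi_{1l}$ and
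$\Phi_{0l}$. Restricting the indices to $\{0,\dots,N\}$ removes only non-positive terms
from these sums. Lemma~\ref{lem:WB} now gives (i) for finitely supported $e$. The general
case follows by truncation, since $\varphi(0)=0$, $\varphi(e)\in\ell^2$ and $\mathcal B$
is bounded.

(ii) The definition of $L$ gives
\[
(Ls)_{\rm ev}=\xi s_{\rm od},\qquad
(Ls)_{\rm od}=(1-\theta)\xi^2s_{\rm od}+\theta\xi s_{\rm ev}.
\]
Using $1-\theta=-2\kappa\sqrt\theta$ and \eqref{eq:nu}, we find that $U$ turns $L$ into
multiplication by a scalar function:
\[
U(Ls)=\sqrt\theta\,\xi\bigl[(\nu_\xi-2\kappa\xi)s_{\rm od}+\sqrt\theta\,s_{\rm ev}\bigr]
=\frac{\sqrt\theta\,\xi}{\nu_\xi}\,Us .
\]
Write $(Us)^{\ct}M(Us)=\lambda(\xi)\|Us(\xi)\|^2$ with $\lambda(\xi)\in W(M)$. Since
$\mathcal B$ is real,
\[
\mathcal B(s-\beta MLs,s)=\int_{\mathbb T}h(\xi)\,
\re\bigl[R_\xi(\nu_\xi-\sqrt\theta\,\xi\,\beta\lambda(\xi))\bigr]\,\|Us(\xi)\|^2 .
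\]
The compact set $\{\beta\lambda:\beta\in[0,1],\ \lambda\in W(M)\}$ lies in
$\mathcal O_\theta$, which is convex and contains $0$. By Lemma~\ref{lem:oval} and
compactness, the factor in front of $\|Us(\xi)\|^2$ has a positive lower bound
independent of $s$, $\beta$ and $\xi$. Finally,
\[
s_{\rm ev}(\xi)=\frac{Us(\xi)+Us(-\xi)}{2\sqrt\theta\,R_\xi},\qquad
s_{\rm od}=Us-\sqrt\theta\,\nu_\xi s_{\rm ev}.
\]
Thus $\|s\|^2$ is at most a constant multiple of $\int_{\mathbb T}\|Us\|^2$, and (ii)
follows.
\end{proof}

\section{Convergence analysis}\label{sec4}

We first prove the global convergence theorem and compare it with \eqref{eq:old}. We then
bound the asymptotic rate and show in what sense the conditions are necessary.

\begin{theorem}\label{thm:main}
Let $A+B$ be non-singular, let $D$ be a positive diagonal matrix, and put $G=DMD^{-1}$
with $M=2(A+B)^{-1}B$. Suppose that one of the following holds:
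\begin{enumerate}
\item[\textup{(a)}] $5/8\le\theta\le8/5$ and
$\displaystyle\omega_\theta(G)=\max_{\lambda\in W(G)}|\lambda(1-\theta+\theta\lambda)|<1$;
\item[\textup{(b)}] $\theta\ge0$ and $\gamma_\theta(G)<1$.
\end{enumerate}
Then GAVE~\eqref{eq:GAVE} has a unique solution for every $b$, and RMNSI is uniformly
$R$-linearly convergent. In case \textup{(b)}, every $r\in(\gamma_\theta(G),1)$ is an
admissible factor.
\end{theorem}

\begin{proof}
After the substitution $x\mapsto Dx$, we may assume that $G=M$. By
Lemma~\ref{lem:chain}, $\omega_\theta(M)<1$ in both cases. If $z$ is a real unit vector
and $\lambda=z^{\tr}Mz$, then
\begin{equation}\label{eq:factor}
1-p_\theta(\lambda)=(1-\lambda)(1+\theta\lambda)
\end{equation}
is positive, which forces $\lambda<1$. Thus $z^{\tr}(I_n-M)z>0$, and Lemma~\ref{lem:P}
gives a unique solution $x^*$ for every $b$.

\emph{Case \textup{(a)}.} We use Lemma~\ref{lem:mult} and the continuation argument of
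Megretski and Rantzer \cite{MR}. For $\beta\in[0,1]$ and $f\in\ell^2$, consider
\begin{equation}\label{eq:hom}
e=\beta ML\varphi(e)+f .
\end{equation}
Since $(Ls)_j$ involves only indices smaller than $j$, this equation determines the
sequence $e$ recursively. Put $s=\varphi(e)$. If $e\in\ell^2$, then
Lemma~\ref{lem:mult} gives
\[
\varepsilon\|s\|^2\le\mathcal B(s-\beta MLs,s)
=\mathcal B(f,s)-\mathcal B(e-s,s)\le\|\mathcal B\|\,\|f\|\,\|s\| .
\]
With $\Gamma=\|\mathcal B\|/\varepsilon$, which depends only on $M$ and $\theta$, we
obtain
\begin{equation}\label{eq:gain}
\|\varphi(e)\|\le\Gamma\|f\|\qquad\text{whenever }e\in\ell^2 .
\end{equation}

Call $\beta$ stable if the solution of \eqref{eq:hom} lies in $\ell^2$ for every
$f\in\ell^2$. The value $0$ is stable. Let $\beta$ be stable, and let $\beta'\in[0,1]$
satisfy $|\beta'-\beta|\,\Gamma\|ML\|\le1/2$. Let $e$ solve \eqref{eq:hom} with the data
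$(\beta',f)$, and let $s^N$ be $\varphi(e)$ with all terms after index $N$ set to zero.
The solution with the data $(\beta,\ f+(\beta'-\beta)MLs^N)$ lies in $\ell^2$ and agrees
with $e$ up to index $N$. Applying \eqref{eq:gain} to that solution yields
\[
\|s^N\|\le\Gamma\|f\|+\tfrac12\|s^N\| .
\]
Since $N$ is arbitrary, $\varphi(e)\in\ell^2$, and hence $e\in\ell^2$. So $\beta'$ is
stable, and after finitely many such steps we conclude that $1$ is stable.

By \eqref{eq:loop} and \eqref{eq:gain}, there is $K>1$, depending only on $M$ and
$\theta$, such that
\[
\sum_{j\ge0}\|x^{(j)}-x^*\|^2\le K^2\|x^{(0)}-x^*\|^2 .
\]
Let $\Sigma_k=\sum_{j\ge k}\|x^{(j)}-x^*\|^2$. Taking $x^{(k)}$ as the initial vector
gives $\Sigma_k\le K^2(\Sigma_k-\Sigma_{k+1})$, that is,
$\Sigma_{k+1}\le(1-K^{-2})\Sigma_k$. This proves \eqref{eq:rate} with
$r=(1-K^{-2})^{1/2}$.

\emph{Case \textup{(b)}.} Let $\gamma=\gamma_\theta(M)\ge0$ and $\gamma<r<1$. Put
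$z_k=\varphi(x^{(k)}-x^*)$ and $v_k=\varphi(y^{(k)}-x^*)$. For $k\ge1$,
Lemma~\ref{lem:WB} and \eqref{eq:err} give
\[
\|z_k\|^2\le z_k^{\tr}Mv_{k-1},\qquad
\|v_k\|^2\le(1-\theta)v_k^{\tr}Mv_{k-1}+\theta v_k^{\tr}Mz_k .
\]
Add $\theta r$ times the first inequality to the second and complete the square in $z_k$:
\begin{align*}
\|v_k\|^2&\le(1-\theta)v_k^{\tr}Mv_{k-1}
+\theta\bigl[z_k^{\tr}(M^{\tr}v_k+rMv_{k-1})-r\|z_k\|^2\bigr]\\
&\le(1-\theta)v_k^{\tr}Mv_{k-1}+\frac\theta{4r}\|M^{\tr}v_k+rMv_{k-1}\|^2 .
\end{align*}
In terms of $a_k=r^{-k}v_k$, this reads
\[
r\|a_k\|^2\le q(a_k,a_{k-1}),\qquad
q(a,a'):=(1-\theta)a^{\tr}Ma'+\frac\theta4\|M^{\tr}a+Ma'\|^2 .
\]
Fix $N\ge1$ and let $\widehat a(\xi)=\sum_{k=0}^Na_k\xi^{2k}$. We have $q(a_0,0)\ge0$,
$q(0,a_N)\ge0$ and $M^{\tr}+\xi^2M=2\xi\He(\xi M)$ on $\mathbb T$. Parseval's identity
therefore gives
\[
r\sum_{k=1}^N\|a_k\|^2\le q(a_0,0)+\sum_{k=1}^Nq(a_k,a_{k-1})+q(0,a_N)
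=\int_{\mathbb T}\widehat a^{\ct}\Psi_M\widehat a
\le\gamma\sum_{k=0}^N\|a_k\|^2 .
\]
Hence $(r-\gamma)\|a_k\|^2\le r\|v_0\|^2$ for all $k$. Since $x^{(k+1)}-x^*=r^kMa_k$ and
$\|v_0\|\le(|1-\theta|+\theta\|M\|)\|x^{(0)}-x^*\|$, estimate \eqref{eq:rate} follows.
\end{proof}

The next corollary shows that Theorem~\ref{thm:main} strictly extends
\cite[Theorem~4.1]{SKD} for each value of $\theta$, including the bound on the rate.

\begin{corollary}\label{cor:old}
For every $\theta\ge0$,
\[
\inf_D\omega_\theta(DMD^{-1})\le\inf_D\gamma_\theta(DMD^{-1})\le\chi_\theta,
\]
where $D$ ranges over the positive diagonal matrices. Moreover, there is a sequence of
matrices $M$ along which $\gamma_\theta(M)\to0$ and $\chi_\theta\to\infty$.
\end{corollary}

\begin{proof}
We use the standard Perron scaling. Let $P\ge|M|$ be a positive matrix with right and
left Perron vectors $u$ and $v$, and let $D=\operatorname{diag}(\sqrt{v_i/u_i})$. The
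positive vector $(\sqrt{u_iv_i})$ is both a right and a left eigenvector of $DPD^{-1}$
for $\rho(P)$. Hence $\|DMD^{-1}\|\le\|DPD^{-1}\|=\rho(P)$. Let $P\to|M|$ and apply
Lemma~\ref{lem:chain}.

For the last claim, let $M$ be $n^{-3/4}$ times a Hadamard matrix of order $n=2^j$. Then
$\|M\|=n^{-1/4}$ and $\eta=n^{1/4}$.
\end{proof}

\begin{remark}
By Lemma~\ref{lem:oval} and a congruence with $D$, the inequality in (a) holds if and only
if $\He[R_\xi D^2(\nu_\xi I_n-\sqrt\theta\,\xi M)]$ is positive definite for all
$\xi\in\mathbb T$. This expression is linear in $D^2$, so the search for a suitable scaling
is a convex feasibility problem.
\end{remark}

In case (a), a rescaling gives an explicit asymptotic rate. Unlike the local analysis in
\cite{SKD}, it allows $x^*$ to have zero components.

\begin{corollary}\label{cor:rate}
Under condition \textup{(a)} of Theorem~\ref{thm:main}, for all $b$ and $x^{(0)}$,
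\[
\limsup_{k\to\infty}\|x^{(k)}-x^*\|^{1/k}
\le\max\Bigl\{\omega_\theta(G),\ \frac{40(1-\theta)^2}{9\theta}\Bigr\}.
\]
\end{corollary}

\begin{proof}
We may assume that $G=M$ and that the maximum is less than one. Take $r$ strictly between
the maximum and one. Choose $t>0$ with $p_\theta(t)=r$, and put $\theta'=\theta t^2/r$
and $M'=M/t$. Then
\[
1-\theta'=\frac{(1-\theta)t}r,\qquad
p_{\theta'}(\lambda/t)=\frac{p_\theta(\lambda)}r,\qquad
\frac{(1-\theta')^2}{\theta'}=\frac{(1-\theta)^2}{\theta r}\le\frac9{40}.
\]
The last inequality means that $5/8\le\theta'\le8/5$, so $(M',\theta')$ satisfies (a).
Choose the right-hand side of this new problem so that its solution is again $x^*$.

Let $\mathcal E(e)=M\varphi((1-\theta)e+\theta M\varphi(e))$ be the error map, and let
$\mathcal E'$ be the error map of the new problem. Near $0$, the $i$th component of
$\varphi(e)$ is $e_i$, $0$ or $(e_i)_+$, according as $x_i^*$ is positive, negative or
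zero. These functions are positively homogeneous. On a small ball around $0$ we therefore
have $\mathcal E=r\mathcal E'$ and $\mathcal E'(\beta e)=\beta\mathcal E'(e)$ for
$0\le\beta\le1$. If $e$ is small enough, its $\mathcal E'$-orbit stays in this ball by
\eqref{eq:rate}, and induction gives $\mathcal E^k(e)=r^k(\mathcal E')^k(e)$. Since
$x^{(k)}\to x^*$, the upper limit is at most $r$.
\end{proof}

We turn to necessity.

\begin{theorem}\label{thm:sharp}
Let $G=DMD^{-1}$ with $D$ positive diagonal.
\begin{enumerate}
\item[\textup{(i)}] For every $\theta\ge0$, uniform $R$-linear convergence with factor $r$
implies $\rho(p_\theta(M))\le r$.
\item[\textup{(ii)}] If $G$ is normal and $5/8\le\theta\le8/5$, then RMNSI is uniformly
$R$-linearly convergent if and only if
\[
\rho\bigl((1-\theta)M+\theta M^2\bigr)<1 .
\]
\item[\textup{(iii)}] Let $\Omega\supsetneq\mathcal O_\theta$ be convex and symmetric about
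the real axis. Then there is a GAVE with $n=2$ and $W(M)\subset\Omega$ that has a solution
to which RMNSI fails to converge from some initial vector.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $b=(A-B)\boldsymbol 1$, so that $x^*=\boldsymbol 1$ is a solution. Then
$\varphi(e)=e$ near $0$, and \eqref{eq:err} multiplies small errors by $p_\theta(M)$.

(i) For each fixed $k$, estimate \eqref{eq:rate} applied to sufficiently small initial
errors gives $\|p_\theta(M)^k\|\le Kr^k$.

(ii) Necessity follows from (i). Conversely, if $\sigma(G)\subset\mathcal O_\theta$, then
its convex hull $W(G)$ lies in $\mathcal O_\theta$ by Lemma~\ref{lem:oval}, and
Theorem~\ref{thm:main}(a) applies.

(iii) The convex set $\Omega$ contains $0$ and a point outside $\mathcal O_\theta$. Hence
it contains some $\lambda$ with $|p_\theta(\lambda)|=1$. Let
\[
M=\begin{pmatrix}\re\lambda&-\im\lambda\\\im\lambda&\re\lambda\end{pmatrix}.
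\]
Then $W(M)$ is the segment from $\overline\lambda$ to $\lambda$, which lies in $\Omega$.
The matrix $p_\theta(M)$ is a rotation, so iterates that start close to $\boldsymbol 1$
keep a constant distance from it.
\end{proof}

Since $\chi_\theta=\rho(|1-\theta|\,|M|+\theta|M|^2)$ \cite[Theorem~4.1]{SKD}, part (ii)
says that deleting all absolute values from \eqref{eq:old} gives an exact criterion for
normal matrices in this range of $\theta$. For symmetric matrices the range is wider, and
necessity holds without any assumption on the rate.

\begin{theorem}\label{thm:sym}
Let $G=DMD^{-1}$ be symmetric for some positive diagonal $D$. Then, for every $\theta\ge0$,
\begin{equation}\label{eq:gsym}
\gamma_\theta(G)=\max_{\lambda\in\sigma(M)}\max\{p_\theta(\lambda),(\theta-1)\lambda\}.
\end{equation}
If $1/2\le\theta\le2$, the following are equivalent:
\begin{enumerate}
\item[\textup{(i)}] $\sigma(M)\subset(-1/\theta,1)$;
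\item[\textup{(ii)}] RMNSI is uniformly $R$-linearly convergent;
\item[\textup{(iii)}] for every $b$, GAVE~\eqref{eq:GAVE} has a unique solution, and RMNSI
converges to it from every initial vector.
\end{enumerate}
\end{theorem}

\begin{proof}
Assume again that $G=M$. Formula \eqref{eq:gsym} follows from
\[
\Psi_M(e^{\mathrm it})=\cos^2t\;p_\theta(M)+\sin^2t\;(\theta-1)M .
\]
Let $1/2\le\theta\le2$ and $-1/\theta<\lambda<1$. Then $p_\theta(\lambda)<1$ by
\eqref{eq:factor}. Also $(\theta-1)\lambda<1$, because $\theta-1\le1$ and
$(1-\theta)/\theta\le1$. So (i) implies (ii) by Theorem~\ref{thm:main}(b), and (ii) clearly
implies (iii).

Assume (iii). By Lemma~\ref{lem:P}, $I_n-M$ is positive definite. Suppose that
$I_n+\theta M$ is not. By the same lemma, there is $d\ne0$ such that $g=-(I_n+\theta M)d$
satisfies $d_ig_i\ge0$ for all $i$. Put $x=d_+-g_-$ and $y=d_--g_+$. Then
\[
x_+=d_+,\qquad y_+=d_-,\qquad y-x=-d-g=\theta Md .
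\]
Choose $b$ so that $c=x-My_+$. Then $T(y)=x$ and $T(x)=x+Md$, whence
$(1-\theta)x+\theta T(x)=y$. RMNSI started at $x$ is therefore constant, and by (iii) $x$ is
the solution. But then $y=x$, so $d=x_+-y_+=0$, a contradiction. This proves (i).
\end{proof}

\begin{remark}
The bound $\chi_\theta$ is smallest at $\theta=1$ \cite[Theorem~4.2]{SKD}, whereas
$\gamma_\theta$ detects a global gain from over-relaxation. Let $G$ be symmetric positive
semi-definite with largest eigenvalue $\lambda_1\in(0,1)$. For $\theta=2/(2-\lambda_1)$,
formula \eqref{eq:gsym} gives $\gamma_\theta(G)=\lambda_1^2/(2-\lambda_1)$. For $\theta=1$,
no factor below $\lambda_1^2$ is possible, by Theorem~\ref{thm:sharp}(i).
\end{remark}

\begin{remark}
For symmetric $M$ and $1<\theta\le2$, the condition from \cite{IM} requires
$\lambda_{\min}(M)>\theta-2$, which is strictly more restrictive than the exact bound
$\lambda_{\min}(M)>-1/\theta$. For $2<\theta<3$, that condition and $\gamma_\theta(M)<1$ are
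not comparable.
\end{remark}

\section{Examples}\label{sec5}

The first two examples show the scope and the limits of condition (a). The third treats the
test problems of \cite{SKD}. All conclusions are obtained analytically.

\begin{example}
Let $\theta=2/3$ and
\[
M=\frac76\begin{pmatrix}0&-1\\1&0\end{pmatrix}.
\]
This matrix is normal and $\rho(p_\theta(M))=7\sqrt{58}/54<1$, so RMNSI converges globally
by Theorem~\ref{thm:sharp}(ii). Here $\eta=\rho(M)=7/6$. Thus $T$ is not non-expansive in any
norm, and none of the conditions quoted from \cite{WHL,SKD,IH,IM} holds. Condition (b) fails
as well: the first inequality in \eqref{eq:test}, applied to an eigenvector, gives
$\gamma_\theta(DMD^{-1})\ge(49+7\sqrt{85})/108>1$ for every $D$.
\end{example}

\begin{example}\label{ex:cycle}
Some restriction on $\theta$ is needed in (a). For the scalar equation $9x+5|x|=4$ we have
$T(x)=1-\frac52x_+$. With $\theta=1/5$, we get $\omega_\theta(M)=3/4$, yet RMNSI has the cycle
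$1\mapsto-1/4\mapsto1$.

Nor can the numerical range be replaced by the spectrum for general matrices. The matrix
$M=\bigl(\begin{smallmatrix}1&-1\\1&-1\end{smallmatrix}\bigr)$ is nilpotent, but $I_2-M$ is
not a $P$-matrix, so unique solvability fails for some $b$.
\end{example}

\begin{example}
Let $V$ be the five-point Laplacian on an $m\times m$ grid plus $\mu I_n$. Its extreme
eigenvalues are $4+\mu\pm4\cos(\pi/(m+1))$. Examples~5.1--5.6 of \cite{SKD} lead to the
following matrices.
\begin{itemize}
\item Example 5.1 has $M=I_n-V^{-1}$.
\item Example 5.2 has $M=I_n-\widetilde V^{-1}$, where $\widetilde V$ is obtained from $V$ by
replacing the entries $-1$ with $-1/2$ below and $-3/2$ above the diagonal. A positive
diagonal similarity turns all these entries into $-\sqrt3/2$. The eigenvalues of
$\widetilde V$ therefore exceed $4+\mu-2\sqrt3$.
\item Example 5.3 has $M=2(H_n+3I_n)^{-1}$, where $H_n$ is the Hilbert matrix.
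\item Examples 5.4 and 5.5 have $M=I_n-V/(0.8(4+\mu))$.
\item Example 5.6 has $M=80(V^2+200I_n)^{-1}$.
\end{itemize}
In each case $M$ is symmetric up to a positive diagonal similarity. Table~\ref{tab} follows
from the equivalence in Theorem~\ref{thm:sym}, except for the row with $\theta=2.3$. There,
\eqref{eq:gsym} gives $\gamma_\theta(M)\le13/15$, and Theorem~\ref{thm:main}(b) applies.

\begin{table}[ht]
\centering
\caption{Convergence for all $b$ and $x^{(0)}$ in the configurations of
\cite[Table~1]{SKD}. The answer ``yes'' holds for every problem size, and ``no'' holds for
every $m\ge10$.}\label{tab}
\smallskip
\begin{tabular}{cccccc}
\toprule
Example&$\mu$&$\theta$&Location of $\sigma(M)$&Guarantee in \cite{SKD}&Global convergence\\
\midrule
5.1&0&0.6&$\lambda_{\min}<-5$&local&no\\
5.1&2, 4&1.3, 1.5&$(0,1)$&local&yes\\
5.2&0&1&$(-\sqrt3/2,1)$&local&yes\\
5.2&2, 4&1.3, 1.4&$(0,1)$&local&yes\\
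5.3&--&2.3&$(0,2/3)$&local&yes\\
5.4, 5.5&0&0.7&$\lambda_{\min}<-1.44$&none&no\\
5.4, 5.5&2&0.7&$(-13/12,1)$&local&yes\\
5.4, 5.5&4&0.7&$(-7/8,1)$&global&yes\\
5.6&0, 2, 4&1.6, 1.6, 1.5&$(0,2/5)$&global&yes\\
\bottomrule
\end{tabular}
\end{table}

Thirteen of the sixteen configurations are globally convergent. In the other three, RMNSI
stalls at a non-solution for suitable $b$ and $x^{(0)}$. This is consistent with convergence
for the particular data used in \cite{SKD}. In Examples 5.4 and 5.5 with $\mu=0$, the spectrum
lies in $(-3/2,1)$. Replacing $\theta=0.7$ by any $\theta\in[1/2,2/3]$ therefore gives global
convergence for all $m$.
\end{example}

\section{Conclusions and future directions}\label{sec6}

The analysis leads to two conclusions.
\begin{enumerate}
\item For $5/8\le\theta\le8/5$, the stability region of the linearized iteration also governs
the global behaviour of RMNSI, provided that the spectrum is replaced by the numerical range.
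The region cannot be enlarged, and for normal matrices the resulting criterion is exact.
\item For every $\theta\ge0$, the condition $\gamma_\theta(DMD^{-1})<1$ strictly weakens
$\chi_\theta<1$. It is exact for symmetric matrices when $1/2\le\theta\le2$.
\end{enumerate}

The two parameter intervals are not claimed to be maximal. The endpoints $5/8$ and $8/5$ come
from the particular weight in Lemma~\ref{lem:weight}, while Example~\ref{ex:cycle} shows that
the oval criterion fails at $\theta=1/5$. Determining all $\theta$ for which it holds remains
open, as does an exact criterion for matrices that have no normal diagonal scaling.

\end{document}
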